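\documentclass[12pt,notitlepage]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\begin{document}

\title{A Short Proof of Joint Time Series and Cross-Section Stable Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short, self-contained proof of the joint stable
central limit theorem of Hahn, Kuersteiner and Mazzocco (2019). The original
argument quotes the conditional central limit theorem of Dedecker and
Merlev\`{e}de (2002). We replace that theorem by one identity and one Taylor
expansion. The identity shows that the $L_1$ error in the conditional
characteristic function is subadditive in the length of the sample. The
cross-section is handled by Fubini's theorem and needs only a finite
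conditional variance.

\medskip
Keywords: stable convergence, aggregate shocks, mixingales, subadditivity
\end{abstract}

\section{Introduction}

Aggregate shocks tie a cross-section to the time series observed alongside it.
Inference that uses both samples therefore needs a limit theorem that holds
jointly for the two sample averages and for the shock. Hahn, Kuersteiner and
Mazzocco (2019, Theorem 2; henceforth HKM) prove such a theorem, in the form
of stable convergence, for serially correlated stationary shocks.

Their proof has three parts. The cross-sectional limit is obtained with regular
conditional probabilities and Lindeberg's theorem, following Eagleson (1975).
The time series limit is deduced from Dedecker and Merlev\`{e}de (2002,
Theorem 1; henceforth DM). The two are then joined as in Barndorff-Nielsen,
Hansen, Lunde and Shephard (2008, Proposition 5). Most of the difficulty lies
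in the theorem of DM, which is proved by a block version of Lindeberg's
replacement method.\footnote{Wu and Woodroofe (2004) and Peligrad (2010) reach
conditional central limit theorems under different hypotheses. They construct
approximating martingales and apply a martingale central limit theorem.}

This paper proves the theorem of HKM without quoting any central limit theorem
(CLT). We measure the distance from the conditional characteristic function of
a partial sum to its Gaussian target in $L_1$. This error is subadditive, so
cutting the sample into $p$ equal blocks bounds it by $p$ times the error of
one block. In large samples the latter is $o(1/p)$ by a Taylor expansion. The
same inequality disposes of the observations left over by the blocks and of
the date at which we condition. No smooth test functions, Gaussian replacement
sequence, martingale approximation or regular conditional probabilities are
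needed.

The ingredients have precedents. Conditions on the conditional moments of long
blocks go back to Ros\'{e}n (1967). The closest earlier argument is that of DM,
from whom we take the idea of letting the length of the blocks grow before
their number. For independent summands, subadditivity of distances between
characteristic functions is a known route to the CLT; see Hamedani and Walter
(1984) and the account in Ott (2023). Bardet, Doukhan, Lang and Ragache (2008)
telescope characteristic functions of dependent sums. Our last step is the
conditioning argument of HKM. What we add is the observation that
subadditivity holds exactly for the conditional $L_1$ error, whatever the
serial dependence and even with a random variance, and that this reduces the
whole proof to about a page.

\section{Model and Motivating Example}\label{Model}

We work in the model of HKM. The probability space $(\Omega,\mathcal{X},P)$ is
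the product of an aggregate space $(\Omega_\nu,\mathcal{F},P_\nu)$ and a space
carrying iid individual shocks $u_1,u_2,\ldots$. Variables and sigma-fields on
either factor are viewed on the product, so the $u_j$ are independent of
$\mathcal{F}$.

On $\Omega_\nu$ there is a bimeasurable, measure preserving bijection $T$ and
a sigma-field $\mathcal{M}_0\subseteq\mathcal{F}$ such that
$\mathcal{M}_k=T^{-k}\mathcal{M}_0$ increases with $k$. The aggregate shocks
are $\nu_k=\nu_0\circ T^k$, where $\nu_0$ is real and
$\mathcal{M}_0$-measurable. We write $E_kX=E[X|\mathcal{M}_k]$ and
$\|X\|_1=E|X|$. Because $T$ preserves $P_\nu$, every integrable $X$ on
$\Omega_\nu$ satisfies
\begin{equation}
E_l[X\circ T^l]=(E_0X)\circ T^l. \label{shift}
\end{equation}

The cross-section consists of $y_{j,1}=\Upsilon(\nu_1,u_j)$ for a real
measurable function $\Upsilon$. Throughout we assume that, for almost every
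value $v$ of $\nu_1$,
\begin{equation}
E[\Upsilon(v,u_1)]=0,\qquad \sigma^2(v)\equiv E[\Upsilon(v,u_1)^2]<\infty.
\label{moments}
\end{equation}
HKM impose the same centering and a bounded conditional moment of order
$2+\delta$, which together imply (\ref{moments}). The objects of interest are
\[
Y_n=\frac{1}{\sqrt{n}}\sum_{j=1}^n y_{j,1},\qquad
Z_\tau=\frac{S_\tau}{\sqrt{\tau}},\qquad
S_\tau=\sum_{k=1}^\tau\nu_k,\qquad S_0=0.
\]

For example, HKM study a treatment effect $\pi_1=\beta/(1+\nu_1^2)$. When
$n/\tau\rightarrow\kappa$, the scaled error of their estimator of $\beta$ is
$(1+\nu_1^2)Y_n-2\sqrt{\kappa}\,\pi_1\nu_1Z_\tau+o_p(1)$. The weights are
random, so the limit of $(Z_\tau,Y_n)$ is needed jointly with $\nu_1$.

\section{Limit Theory}

Enlarge the probability space by two independent standard Gaussian variables
$\xi_\nu,\xi_y$, jointly independent of $\mathcal{X}$. Given a sigma-field
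$\mathcal{A}\subseteq\mathcal{X}$, the pair $(Z_\tau,Y_n)$ converges
$\mathcal{A}$-stably to $(Z,Y)$ if
\begin{equation}
E\left[\zeta e^{isZ_\tau+itY_n}\right]\rightarrow
E\left[\zeta e^{isZ+itY}\right] \label{stable}
\end{equation}
for all real $s,t$ and all bounded $\mathcal{A}$-measurable $\zeta$. This is
the characterization of Aldous and Eagleson (1978) that HKM also verify.

\subsection{Conditional Cross-Sectional CLT}

With the aggregate shock held fixed the cross-section is iid, and its
characteristic function can be written down.

\begin{lemma}\label{CS}
Fix $t\in\mathbb{R}$ and let
$\psi_n(v)=\big(E[e^{it\Upsilon(v,u_1)/\sqrt{n}}]\big)^n$. Then
\[
E[e^{itY_n}|\mathcal{F}]=\psi_n(\nu_1)\rightarrow e^{-t^2\sigma^2(\nu_1)/2}
\quad\text{a.s. and in }L_1.
\]
\end{lemma}

\begin{proof}
See Appendix \ref{Proofs}.
\end{proof}

\subsection{Stable Time Series CLT}

The time series assumption is Condition 1 of HKM, which is due to DM.

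\begin{condition}\label{High}
(i) The family $\{Z_\tau^2:\tau\geq1\}$ is uniformly integrable.\newline
(ii) $\|E_0Z_\tau\|_1\rightarrow0$.\newline
(iii) $\|E_0[Z_\tau^2]-\eta\|_1\rightarrow0$ for some
$\mathcal{M}_0$-measurable $\eta\geq0$ with $\eta\circ T=\eta$ a.s.
\end{condition}

In particular $\eta$ is integrable. The next lemma is the part of the theorem
of DM that the joint limit requires. We prove it directly.

\begin{lemma}\label{TS}
Under Condition \ref{High}, for all $s\in\mathbb{R}$ and $k\geq0$,
\[
\big\|E_k[e^{isZ_\tau}]-e^{-s^2\eta/2}\big\|_1\rightarrow0
\quad\text{as }\tau\rightarrow\infty.
\]
\end{lemma}

\begin{proof}
See Appendix \ref{Proofs}.
\end{proof}

HKM also list sufficient conditions for Condition \ref{High}, taken from
Dedecker and Doukhan (2003), in terms of the mixingale coefficients
$\gamma_k=\|E_0\nu_k\|_1$ of a centered process.

\begin{condition}\label{Low}
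$E\nu_0=0$, and at least one of the following holds for some $r>2$, $c>0$ and
$\rho\in(0,1)$:\newline
(i) $P(|\nu_0|>x)\leq(c/x)^r$ for all $x>0$, and
$\sum_k\gamma_k^{(r-2)/(r-1)}<\infty$;\newline
(ii) $E|\nu_0|^r<\infty$ and $\sum_kk^{1/(r-2)}\gamma_k<\infty$;\newline
(iii) $E[\nu_0^2\ln(1+|\nu_0|)]<\infty$ and $\gamma_k=O(\rho^k)$.
\end{condition}

That Condition \ref{Low} implies Condition \ref{High} is known and is not
part of the proof of the theorem. HKM obtain the implication from results in
three papers. For completeness, Appendix \ref{Mixingale} checks it directly.

\subsection{Joint Stable Convergence}

We can now state Theorem 2 of HKM, with their moment assumption weakened to
(\ref{moments}).

\begin{theorem}\label{Joint}
In the model of Section \ref{Model}, assume Condition \ref{High} and let
$\mathcal{A}\subseteq\mathcal{M}_k$ for some $k\geq1$. Then, as
$n,\tau\rightarrow\infty$ at arbitrary relative rates,
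\[
(Z_\tau,Y_n)\rightarrow_d(Z,Y)\equiv
\big(\sqrt{\eta}\,\xi_\nu,\ \sigma(\nu_1)\,\xi_y\big)
\quad(\mathcal{A}\text{-stably}),
\]
where $(\xi_\nu,\xi_y)$ is standard bivariate Gaussian and independent of
$\mathcal{A}$.
\end{theorem}

\begin{proof}
See Appendix \ref{Proofs}.
\end{proof}

Ergodicity is not assumed, and either variance may be random or zero. The
choices $\mathcal{A}=\sigma(\nu_1)$ and $\mathcal{A}=\mathcal{M}_1$ made by
HKM are both covered.\footnote{A standard argument extends the conclusion to
every $\mathcal{A}\subseteq\mathcal{X}$. Let $\zeta$ be bounded and measurable
for $\mathcal{G}_k=\mathcal{M}_k\vee\sigma(u_1,\ldots,u_k)$. Deleting the first
$k$ terms of $Y_n$ changes it by $o(1)$ a.s.\ and makes it independent of
$\zeta$ given $\mathcal{F}$. So in (\ref{stable}) we may replace $\zeta$ by
$E[\zeta|\mathcal{F}]$, which is $\mathcal{M}_k$-measurable. Approximation in
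$L_1$ then gives (\ref{stable}) for $\mathcal{G}=\bigvee_k\mathcal{G}_k$. For
general $\zeta$, neither side changes when $\zeta$ is replaced by
$E[\zeta|\mathcal{G}]$.}

\subsection{Extension to Short Panels}

In a panel with a fixed number $k$ of periods, the summands of $Y_n$ have the
form $\Upsilon(V,u_j)$ with $V=(\nu_1,\ldots,\nu_k)$. The proofs use only that
the first argument of $\Upsilon$ is $\mathcal{M}_k$-measurable. Hence Theorem
\ref{Joint} holds with $\sigma(V)$ in place of $\sigma(\nu_1)$ whenever
(\ref{moments}) holds for almost every value of $V$.

\section{Conclusions}

The joint limit theorem of HKM follows from subadditivity of the conditional
error, a second order Taylor expansion and Fubini's theorem. Each part of
Condition \ref{High} controls one term of the expansion: part (ii) the linear
term, part (iii) the quadratic term and part (i) the remainder. We have not
reproved the converse or functional results of DM, nor their convergence for
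test functions of quadratic growth. The joint limit does not need them.

\appendix

\section{Proofs}\label{Proofs}

We use the Taylor bound
\begin{equation}
\left|e^{ix}-1-ix+x^2/2\right|\leq x^2\min(1,|x|),\qquad x\in\mathbb{R}.
\label{Taylor}
\end{equation}

\begin{proof}[Proof of Lemma \ref{CS}]
The equality is Fubini's theorem. For almost every $v$, (\ref{moments}),
(\ref{Taylor}) and dominated convergence give
\[
\psi_n(v)=\left(1-\frac{t^2\sigma^2(v)}{2n}+o(1/n)\right)^n
\rightarrow e^{-t^2\sigma^2(v)/2}.
\]
Convergence in $L_1$ follows because $|\psi_n|\leq1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{TS}]
Put $a=s/\sqrt{\tau}$ and $W_m=e^{iaS_m}-e^{-ma^2\eta/2}$ for $m\geq0$. We must
show that $\|E_kW_\tau\|_1\rightarrow0$. Since $S_{l+m}=S_l+S_m\circ T^l$ and
$\eta$ is invariant,
\[
W_{l+m}=e^{-ma^2\eta/2}\,W_l+e^{iaS_l}\,(W_m\circ T^l).
\]
Both multipliers have modulus at most one. The first is
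$\mathcal{M}_0$-measurable and the second is $\mathcal{M}_l$-measurable. For
$l\geq k$, applying $E_k=E_kE_l$ and (\ref{shift}) therefore gives
\begin{equation}
\|E_kW_{l+m}\|_1\leq\|E_kW_l\|_1+\|E_0W_m\|_1. \label{subadd}
\end{equation}
Fix an integer $p\geq1$. For $\tau\geq k+p$ write $\tau=l+pm$ with
$k\leq l<k+p$. Using (\ref{subadd}) $p$ times,
\begin{equation}
\|E_kW_\tau\|_1\leq\|W_l\|_1+p\,\|E_0W_m\|_1. \label{blocks}
\end{equation}

Let $h=a\sqrt{m}$, so that $|h|\leq|s|/\sqrt{p}$. The variable
$Z=\sqrt{\eta}\,\xi_\nu$ satisfies $E_0Z=0$, $E_0[Z^2]=\eta$ and
$E_0W_m=E_0[e^{ihZ_m}-e^{ihZ}]$. Expanding both exponentials by
(\ref{Taylor}) gives
\begin{equation}
p\,\|E_0W_m\|_1\leq|s|\sqrt{p}\,\|E_0Z_m\|_1
+\frac{s^2}{2}\|E_0[Z_m^2]-\eta\|_1+2s^2R\big(|s|/\sqrt{p}\big),
\label{oneblock}
\end{equation}
where $R(\varepsilon)=\sup_XE[X^2\min(1,\varepsilon|X|)]$ and $X$ ranges over
$Z,Z_1,Z_2,\ldots$.

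Now let $\tau\rightarrow\infty$. Then $a\rightarrow0$ and $l$ stays bounded,
so $\|W_l\|_1\rightarrow0$ by bounded convergence. Also
$m\rightarrow\infty$, so (\ref{blocks}), (\ref{oneblock}) and Condition
\ref{High}(ii) and (iii) yield
\[
\limsup_{\tau\rightarrow\infty}\|E_kW_\tau\|_1\leq2s^2R\big(|s|/\sqrt{p}\big).
\]
For every $K>0$ we have
$R(\varepsilon)\leq\varepsilon K^3+\sup_XE[X^21\{|X|>K\}]$. Thus
$R(\varepsilon)\rightarrow0$ as $\varepsilon\rightarrow0$, by Condition
\ref{High}(i) and $E[Z^2]<\infty$. Letting $p\rightarrow\infty$ completes the
proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Joint}]
Let $\zeta$ be bounded and $\mathcal{A}$-measurable. Conditioning first on
$\mathcal{F}$ and then on $\mathcal{M}_k$,
\[
E\left[\zeta e^{isZ_\tau+itY_n}\right]
=E\left[\zeta\,\psi_n(\nu_1)\,E_k[e^{isZ_\tau}]\right].
\]
The two factors multiplying $\zeta$ have modulus at most one. By Lemmas
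\ref{CS} and \ref{TS} they converge in $L_1$, the first as
$n\rightarrow\infty$ and the second as $\tau\rightarrow\infty$. Hence the
expectation tends to
$E[\zeta e^{-t^2\sigma^2(\nu_1)/2}e^{-s^2\eta/2}]=E[\zeta e^{isZ+itY}]$, which
is (\ref{stable}).
\end{proof}

\section{The Mixingale Conditions}\label{Mixingale}

This appendix is not used above. It shows that Condition \ref{Low} implies
Condition \ref{High}, following the ideas of Dedecker and Rio (2000), DM
(Proposition 3) and Dedecker and Doukhan (2003). In particular, (\ref{DR}) is
a non-maximal form of an inequality of Dedecker and Rio.

\medskip\noindent\emph{Summability.} Let $H(b)=E[\nu_0^21\{|\nu_0|>b\}]$. Split
at $|\nu_0|=b$ and use $|xy|1\{|x|>b\}\leq x^21\{|x|>b\}+y^21\{|y|>b\}$ to get
\[
\|\nu_0E_0\nu_k\|_1\leq b\gamma_k+2H(b).
\]
In case (i), $H(b)=O(b^{2-r})$ and we take $b_k=\gamma_k^{-1/(r-1)}$, omitting
the terms with $\gamma_k=0$, which vanish. In case (ii) take
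$b_k=k^{1/(r-2)}$, so that $\sum_{k\geq1}H(b_k)\leq E|\nu_0|^r$. In case (iii)
take $b_k=\rho^{-k/2}$, so that
$\sum_{k\geq1}H(b_k)\leq2E[\nu_0^2\ln(1+|\nu_0|)]/\ln(1/\rho)$. In each case
the bound is summable, so $G=\sum_{k\geq0}|\nu_0E_0\nu_k|$ is integrable.

\medskip\noindent\emph{Condition \ref{High}(i).} For $\lambda\geq0$ let
$f(x)=(|x|-\lambda)_+^2$. By convexity,
\[
f(S_\tau)\leq\sum_{k=1}^\tau f'(S_k)\nu_k
=\sum_{1\leq j\leq k\leq\tau}\big(f'(S_j)-f'(S_{j-1})\big)\nu_k.
\]
The difference in parentheses is $\mathcal{M}_j$-measurable and at most
$2|\nu_j|1_{A_j}$ in modulus, where $A_j=\{\max(|S_{j-1}|,|S_j|)>\lambda\}$.
Conditioning on $\mathcal{M}_j$ gives
\begin{equation}
E[f(S_\tau)]\leq2\sum_{j=1}^\tau E[1_{A_j}\,G\circ T^j]. \label{DR}
\end{equation}
With $\lambda=0$ this shows $E[S_\tau^2]\leq2\tau EG$ for all $\tau$. With
$\lambda=K\sqrt{\tau}$, Chebyshev's inequality then gives
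$P(A_j)\leq4EG/K^2$. Splitting $G$ at $K$ in (\ref{DR}), we obtain
\[
\sup_\tau E\big[(|Z_\tau|-K)_+^2\big]\leq8EG/K+2E[G1\{G>K\}]\rightarrow0
\quad\text{as }K\rightarrow\infty.
\]
This suffices because $x^21\{|x|>2K\}\leq4(|x|-K)_+^2$.

\medskip\noindent\emph{Condition \ref{High}(ii).} In all three cases
$\sum_k\gamma_k<\infty$, and $\|E_0Z_\tau\|_1\leq\tau^{-1/2}\sum_k\gamma_k$.

\medskip\noindent\emph{Condition \ref{High}(iii).} The variable
$g=\nu_0^2+2\sum_{k\geq1}\nu_0E_0\nu_k$ is integrable and
$\mathcal{M}_0$-measurable. Let $\eta$ be its conditional expectation given
the invariant sets. By the $L_1$ ergodic theorem, both
$\tau^{-1}\sum_{j=1}^\tau g\circ T^j$ and
$\tau^{-1}\sum_{j=1}^\tau g\circ T^{-j}$ converge to $\eta$ in $L_1$. The
second limit lets us take $\eta$ to be $\mathcal{M}_0$-measurable. Expanding
$S_\tau^2$ and using $E_0[\nu_j\nu_k]=E_0[\nu_jE_j\nu_k]$ for $1\leq j<k$,
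\[
\Big\|E_0\Big[Z_\tau^2-\frac{1}{\tau}\sum_{j=1}^\tau g\circ T^j\Big]\Big\|_1
\leq\frac{2}{\tau}\sum_{j=1}^\tau\sum_{k>\tau-j}\|\nu_0E_0\nu_k\|_1
\rightarrow0.
\]
Hence $E_0[Z_\tau^2]\rightarrow\eta$ in $L_1$, which also shows that
$\eta\geq0$ a.s. If $T$ is ergodic, $\eta$ is the long run variance
$Eg=E[\nu_0^2]+2\sum_{k\geq1}E[\nu_0\nu_k]$.

\end{document}
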